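# Nonparametric Estimation for Partially Observed Time-Changed SDEs with Periodic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a uniformly elliptic SDE in dimension $d\ge2$ with periodic, $\beta$-Hölder coefficients. It is time-changed by the inverse of a subordinator with tail index $\alpha\in(0,1)$ and observed at times $1,\dots,T$ in Gaussian noise of fixed variance. The law of the subordinator and the noise variance are known, but the path of the time change is hidden. For non-integer $\beta>\max\{2,1+2\alpha\}$ we prove that the minimax rate for estimating the drift and the diffusion matrix jointly, in probability and in the supremum norm, is $T^{-\alpha\beta/(2\beta+4+d+2\alpha)}$ up to logarithmic factors. Reversibility is not assumed. The rate is polynomial, despite the Gaussian noise, because trapping periods provide hidden repeated measurements. For gradient drifts with identity diffusion matrix, in any dimension $d\ge1$, the result holds with $4$ replaced by $2$. Both lower bounds remain valid when the time change is observed.

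## 1 Introduction

A stochastic differential equation (SDE) that runs on the clock of an inverse subordinator alternates between motion and heavy-tailed periods of rest. Such equations are standard models of subdiffusion in physics [16] and finance [14]. Their stochastic calculus [13] and numerical approximation [3] are well developed.

Zhao and Jasra [20] consider inference when such a process is observed with noise at unit times. They design score-based and multilevel Bayesian algorithms for a finite-dimensional parameter, and bound the Monte Carlo error of the Bayesian algorithm for a fixed data set. This leaves open how much the data can reveal about the SDE. There are several reasons for pessimism. The process moves only about $T^\alpha$ times in $T$ observations, and the times at which it moves are hidden. Moreover, Gaussian noise of fixed variance usually leads to logarithmic rates in nonparametric problems [4, 8].

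The closest results concern SDEs without a hidden clock. For scalar diffusions observed without noise, minimax rates are known for fixed sampling intervals [11] and for observed random sampling times [5]. A class of reversible multidimensional diffusions, again without noise, is treated in [17]. The invariant density is estimated from noisy high-frequency data in [15]. In density deconvolution, Delaigle and Meister [7, Theorem 3.2] show that Gaussian errors allow polynomial rates if enough individuals have polynomially many replicates. Their latent variables are independent and the groups of replicates are known. We are not aware of a published rate for the coefficients of a partially observed time-changed SDE.

In this article we determine that rate, up to logarithms, for periodic Hölder coefficients when the law of the clock and the noise variance are known. In dimension $d\ge2$, a general drift and a full state-dependent diffusion matrix can be recovered from one trajectory at a polynomial rate. A matching lower bound shows that an observer who is given the whole clock path cannot improve the exponent.

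As in [7], the gain comes from replication: a rest of length $h^{-2}$ locates the state to within $h$. Two difficulties are specific to our setting. First, locations only determine the invariant density. To learn the dynamics one must use what happens after a rest, and the end of a rest cannot be detected exactly. We deal with this by degrading the data so that they are blind near the point of interest. This produces regression functions that are annihilated by the generator at that point. Second, mistakes in grouping the observations cause a bias that is not negligible at the target accuracy. We show that this bias varies slowly with the coefficients, so that matching simulated statistics removes it.

Matching simulated statistics is the principle of indirect inference [12]. We also borrow two further ideas: recovering an elliptic operator up to a factor from the derivatives of its solutions [2], and local polynomial regression with deconvolution kernels [6].

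Section 2 gives the model and Section 3 constructs the estimator. Section 4 states the results and their limitations. The proofs are in Appendices A and B.

## 2 Problem formulation

### 2.1 Model

Let $B$ be a $d$-dimensional Brownian motion, let $D$ be a subordinator, and set $L_t=\inf\{s\ge0:D_s>t\}$. The latent process solves
$$dX_t=a(X_t)\,dL_t+\Sigma(X_t)^{1/2}\,dB_{L_t},$$
with $X_0$ uniform on $[0,1)^d$. By [13, Theorem 4.2], $X_t=Z_{L_t}$, where $Z$ is the ordinary diffusion with generator
$$\mathcal A_\theta=\tfrac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j+a\cdot\nabla,\qquad \theta=(\Sigma,a).$$
The data are
$$Y_k=X_k+\nu\epsilon_k,\qquad k=1,\dots,T,$$
where $\nu>0$ is fixed and the $\epsilon_k$ are i.i.d. $\mathcal N(0,I_d)$. The objects $X_0$, $B$, $D$ and $(\epsilon_k)$ are independent. We make the following assumptions.

**(A1)** $D$ has no drift, and its Lévy measure $\Pi$ is infinite and absolutely continuous. For some $\alpha\in(0,1)$, the function $r^\alpha\Pi(r,\infty)$ is bounded above and away from zero on $[1,\infty)$.

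**(A2)** $\Sigma$ is symmetric and $\Sigma\ge R^{-1}I_d$. All entries of $\Sigma$ and $a$ are $\mathbb Z^d$-periodic, with $C^\beta$ norm at most $R$. Here $R\ge1$, and $\beta>\max\{2,1+2\alpha\}$ is not an integer.

The $\alpha$-stable subordinator used in [20] satisfies (A1).

### 2.2 Nonparametric Estimation

We consider two parameter spaces, indexed by $\iota\in\{1,2\}$.

- For $d\ge2$, $\Theta_2$ is the set of all $\theta$ satisfying (A2).
- For $d\ge1$, $\Theta_1$ is the set of $\theta$ satisfying (A2) with $\Sigma=I_d$ and $a$ the gradient of a periodic function.

The quantities $\Pi,\nu,\beta,R$ are known. The loss is the supremum norm $\|\theta-\theta'\|$ over all entries. Estimators may use auxiliary randomness. We set
$$h=T^{-\alpha/(2\beta+2\iota+d+2\alpha)},\tag{2.1}$$
and will show that the minimax rate on $\Theta_\iota$ is $h^\beta$ up to logarithms.

Write $\mathbb T=\mathbb R^d/\mathbb Z^d$. On $\mathbb T$, $|z|$ is the distance to the origin. Let $g_v$ be the $\mathcal N(0,vI_d)$ density and $\bar g_v$ its periodization.

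## 3 Methodology

Throughout, we put
$$\Lambda=\lceil\log T\rceil^2,\qquad m=\lceil\Lambda^{23}h^{-2}\rceil,\qquad c_m=\int_m^{2m}\Pi(r,\infty)\,dr\asymp m^{1-\alpha}.$$

### 3.1 Locating Traps

A *trap* is a maximal set of consecutive indices $k$ on which $L_k$ takes a single value $s$. We call $s$ its time, $Z_s$ its location, and its cardinality $N_s$ its length. The *age* $A_k\ge1$ is the position of $k$ within its trap.

For an interval $I$ of indices, let $\bar Y_I$ be the average of the data over $I$. Call $I$ *flat* if
$$|\bar Y_{I'}-\bar Y_I|\le2\sqrt{\Lambda/|I'|}\quad\text{for every interval } I'\subset I.$$
Let $I_{k,l}=\{k-l+1,\dots,k\}$ and $\bar Y_k=\bar Y_{I_{k,m}}$. Then
$$S_k=\mathbf 1\{I_{k,m}\text{ is flat}\}-\mathbf 1\{I_{k,2m}\text{ is flat}\}$$
is an observable substitute for $\mathbf 1\{m\le A_k<2m\}$.

For multi-indices $|\gamma|\le2\beta+4$, define
$$\psi_\gamma=h^{|\gamma|}\partial^\gamma\bar g_{h^2-\nu^2/m},\qquad\tilde\psi_\gamma=h^{|\gamma|}\partial^\gamma\bar g_{h^2}.$$
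If $A_k\ge m$, the conditional mean of $\psi_\gamma(\bar Y_k-x)$ given $(Z,D)$ is $\tilde\psi_\gamma(X_k-x)$.

### 3.2 Blind Responses

We use trigonometric polynomials $f_1,\dots,f_{i_0}$, chosen in Lemma A.4 independently of $T$. They satisfy
$$|f_i|\le2,\qquad|f_i(y)|^\alpha\le C|y|^{\beta+4}.\tag{3.1}$$
Let $\check f_i$ be the trigonometric polynomial with $\mathbb E[\check f_i(y+\nu\epsilon_1)]=f_i(y)$, and put $b_i=\max\{2,\|\check f_i\|_\infty\}$. Let $U_j$ be uniform on $[0,1]$ and $V_j$ uniform on $[-1,1]$, all independent. Given $(x,i,k)$, set
$$\xi_j=\begin{cases}b_i\operatorname{sign}\big(\check f_i(Y_j-x)-b_iV_j\big),&j>k,\\ b_i\operatorname{sign}(-V_j),&j\le k,\end{cases}\qquad\bar\xi_j=\frac1\Lambda\sum_{l=0}^{\Lambda-1}\xi_{j-l}.$$
Given $X$, the $\xi_j$ are independent and two-valued, with mean $f_i(X_j-x)$ for $j>k$. By (3.1), their law hardly depends on $X_j$ when $X_j$ is near $x$.

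Let $\chi(t)=\min\{1,(8t-1)_+\}$. At an index $j>k$, a *positive alarm* is raised if $U_j<\chi(\bar\xi_j)/\Lambda$, and a *negative alarm* if $U_j<\chi(-\bar\xi_j)/\Lambda$. The response $F_k^{x,i}$ is the indicator that the first alarm after $k$ is positive and occurs by time $T$. We also put $F_k^{x,0}=1$.

### 3.3 The Time Scale

The preceding quantities will determine $\theta$ up to a constant factor. To find this factor, let $\varsigma=4R^2$ and define
$$\phi(y)=\cosh(\varsigma y_1)-1,\qquad\check\phi(y)=e^{-\varsigma^2\nu^2}\cosh(\varsigma y_1)-1,\qquad\phi_T=\min\{c_mh^2\check\phi,1\}.$$
Then $\check\phi(Y_k-Y_{k-1})$ has conditional mean $\phi(X_k-X_{k-1})$, and $\mathcal A_\theta\phi(\cdot-x)\ge1$ for all $x$. The factor $c_mh^2$ decays polynomially in $T$, so $|\phi_T|\le1$ for large $T$.

### 3.4 The Estimator

**Algorithm 1.**

1. For $x\in T^{-1}\mathbb Z^d\cap[0,1)^d$, $|\gamma|\le2\beta+4$ and $0\le i\le i_0$, compute
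$$\sum_{k=2m}^TS_k\,\psi_\gamma(\bar Y_k-x)\,F_k^{x,i}.\tag{3.2}$$
Compute also
$$\sum_{k=2m}^T\big(1-\mathbf 1\{I_{k,m}\text{ is flat}\}\big)\,\phi_T(Y_k-Y_{k-1}).\tag{3.3}$$
If $\iota=1$, keep only the sums (3.2) with $i=0$.
2. Divide these sums by $\sum_{k=2m}^TS_k$ to obtain a vector $\widehat M$. Put $\widehat M=0$ if the denominator vanishes.
3. Let $\mathrm{med}(\theta)$ be the vector of coordinatewise lower medians of $\widehat M$ under $\mathbb P_\theta$. Return a $\widehat\theta\in\Theta_\iota$ that minimizes $|\widehat M-\mathrm{med}(\theta)|_\infty$ to within $1/T$.

For measurability, take the first such point in a fixed sequence whose median vectors are dense in $\mathrm{med}(\Theta_\iota)$.

## 4 Theoretical Results

**Theorem 4.1.** *Assume (A1-2). Let $\iota=2$ and $d\ge2$, or $\iota=1$ and $d\ge1$. Then there exists $C<\infty$ such that the output of Algorithm 1 satisfies*
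$$\lim_{T\to\infty}\ \sup_{\theta\in\Theta_\iota}\mathbb P_\theta\Big(\|\widehat\theta-\theta\|>(\log T)^C\,T^{-\frac{\alpha\beta}{2\beta+2\iota+d+2\alpha}}\Big)=0.$$

**Theorem 4.2.** *Under the same conditions, there exists $c>0$ such that*
$$\liminf_{T\to\infty}\ \inf_{\widetilde a}\ \sup_{(I_d,a)\in\Theta_\iota}\mathbb P_{(I_d,a)}\Big(\|\widetilde a-a\|\ge c\,T^{-\frac{\alpha\beta}{2\beta+2\iota+d+2\alpha}}\Big)\ge\frac14,$$
*where the infimum is over all estimators based on $Y_1,\dots,Y_T$ and the whole path of $D$.*

The exponent can be read as follows. The diffusion runs for a time of order $T^\alpha$, and traps of length $h^{-2}$ occur at rate $h^{2\alpha}$. A ball of radius $h$ therefore contains about $T^\alpha h^{d+2\alpha}$ well-located states. The coefficients are obtained by differentiating a regression function twice, or, on $\Theta_1$, the invariant density once. Balancing $h^{-\iota}(T^\alpha h^{d+2\alpha})^{-1/2}$ with $h^\beta$ gives (2.1).

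The results have some limitations. We have not optimized the power of the logarithm, and we make no claim about the computational cost of step 3. The lower bound for the joint loss comes from the drift, so it does not give the best rate for $\Sigma$ alone. An unknown $\Sigma$ in dimension one is not covered.

## Appendix A: Proof of Theorem 4.1

### A.1 Preliminaries

Constants $c,C$ depend only on $d,\beta,R,\nu,\Pi$ and may change from line to line. We take $T$ large. A quantity is *negligible* if it is $\mathcal O(T^{-p})$ for every $p$, uniformly in $\theta$ and in the indices of the statistics. Put $\tau=\Lambda^3$.

**The clock.** By (A1), for $b\ge1$,
$$\int\min\{r,b\}\,\Pi(dr)\le Cb^{1-\alpha},\qquad\mathbb E\min\{1,D_t/b\}\le Ctb^{-\alpha},\qquad\mathbb P(D_t\le b)\le e^{-ctb^{-\alpha}}.\tag{A.1}$$
Since $\Pi$ is infinite, Chernoff's bound gives $\mathbb P(D_t\le1)\le C_pe^{-pt}$ for every $p$. The variable $D_t$ has a density [18, Theorem 27.7]. Hence $D_t\bmod1$ converges to the uniform law exponentially fast in total variation.

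Let $\mathcal K_n=\{k:n\le L_k<n+1\}$, and let $J_n$ be the number of traps in $\mathcal K_n$. Splitting $[n,n+1)$ at the jumps of size at least one shows that
$$J_n\le1+2\sum_{s\in[n,n+1)}\min\{\Delta D_s,1\}.$$
Thus $J_n$ has bounded exponential moments.

**The diffusion.** Let $p_t$ be the transition density of $Z$, $\bar p_t$ its periodization, and $P_t$ the semigroup. Since $\beta>2$, both $\mathcal A_\theta$ and its adjoint have Hölder coefficients. The classical estimates [9, Chapters 1 and 9], [1] give
$$|\partial_x^\gamma p_t(x,y)|+|\partial_y^\gamma p_t(x,y)|\le Ct^{-|\gamma|/2}g_{Ct}(y-x)\quad(t\le1,\ |\gamma|\le2),\qquad\bar p_1\ge c.\tag{A.2}$$
Consequently $Z$ has an invariant density $\mu=\mu_\theta$ on $\mathbb T$, with $c\le\mu\le C$. For $t\ge1$, the function $\bar p_t(x,y)-\mu(y)$ and its first two $x$-derivatives are $\mathcal O(e^{-ct})$. Also $\bar p_t(x,y)\le C\bar g_{Ct}(y-x)$ for all $t>0$.

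We use the interior Schauder estimates [10, Chapter 6]. They give $\|\mu\|_{C^\beta}\le C$. On $\Theta_1$ we have $a=\nabla\mu/(2\mu)$ and $\|\mu\|_{C^{\beta+1}}\le C$.

Define
$$G(x,y)=\int_0^\infty\big(\bar p_t(x,y)-\mu(y)\big)\,dt,\qquad\mathcal Rw(x)=\int_{\mathbb T}G(x,y)w(y)\,dy.$$
Then $\sup_x\int|G(x,y)|\,dy\le C$. For $x\ne y$ we have $\mathcal A_\theta G(\cdot,y)(x)=\mu(y)$, and the first two $x$-derivatives of $G$ are $\mathcal O(|x-y|^{-d})$.

**The stationary version.** Under $\bar{\mathbb P}_\theta$, let $Z_0\sim\mu_\theta$ and start $D$ from an independent uniform $D_0\in[0,1)$. Then $(Z\bmod\mathbb Z^d,\ D\bmod1)$ is stationary. The range of $D$ is Lebesgue null, so almost surely every trap time is a jump time. Given $Z$ and all the jumps, $D_s\bmod1$ is uniform and $N_s$ has mean $\Delta D_s$, where $N_s=0$ if the jump covers no integer.

Primes indicate quantities associated with $\theta'$.

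**Lemma A.1.** *Let $\delta=\|\theta-\theta'\|$ and $\delta^*=\delta\log(2+1/\delta)$. Then $|p_t-p'_t|(x,y)\le C\delta^*g_{Ct}(y-x)$ for $t\le1$, and $\|\mu-\mu'\|_\infty\le C\delta^*$.*

*Proof.* We may assume $\delta\le1/2$. Duhamel's formula reads
$$(p_t-p_t')(x,y)=\int_0^t\!\int p'_r(x,z)\,(\mathcal A_\theta-\mathcal A_{\theta'})p_{t-r}(\cdot,y)(z)\,dz\,dr.$$
By (A.2), the inner integral is at most $C\delta(t-r)^{-1}g_{Ct}(y-x)$ in modulus. After one integration by parts, it is also at most $C(r(t-r))^{-1/2}g_{Ct}(y-x)$. Use the first bound for $r\le t(1-\delta^2)$ and the second for the remaining $r$.

For the invariant densities, write $\mu-\mu'=(\mu-\mu')P_1+\mu'(P_1-P_1')$. Since $\bar p_1\ge c$, this gives the bound in $L^1$. Since $\bar p_1\le C$, the same identity then gives it in $L^\infty$. ∎

Note that $\delta^*\le C(\delta+T^{-1})\log T$.

### A.2 The Response Functions

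Let $\mathbf y=(y_1,y_2,\dots)$ be a sequence in $[-2,2]$. Suppose the $\xi_j\in\{\pm b_i\}$ are independent, with mean $y_j$ for $j\ge1$ and mean zero for $j\le0$. Let $H(\mathbf y)$ be the probability that there is an alarm after index $0$ and that the first one is positive. Write $\mathbf y^{(n)}=(y_{n+1},y_{n+2},\dots)$.

**Lemma A.2.** *There is a negligible $e_T$ such that, with $\Delta_nH=H(\mathbf y)-H(\mathbf y^{(n)})$:*

1. $|\Delta_nH|\le n\big(16\Lambda^{-1}\max_{j\le n}|y_j|+e_T\big)$.
2. *If $\pm y_j\ge0$ for all $j\le n$, then $\pm\Delta_nH\ge-ne_T$.*
3. *Let $n\ge3\Lambda$. If $y_j\ge\frac12$ for all $j\le n$, then $\Delta_nH\ge\frac12(1-H(\mathbf y^{(n)}))-ne_T$. If $y_j\le-\frac12$ for all $j\le n$, then $\Delta_nH\le-\frac12H(\mathbf y^{(n)})+ne_T$.*

*Proof.* Couple all sequences through the same uniform variables. Raising a coordinate adds positive alarms and removes negative ones, so $H$ is nondecreasing.

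Changing $y_j$ by $\varepsilon$ flips $\xi_j$ with probability $\varepsilon/(2b_i)$. A flip moves $\Lambda$ of the averages by $2b_i/\Lambda$ each, and $\chi$ is $8$-Lipschitz. So $H$ changes by at most $16\varepsilon/\Lambda$.

If $y_1=\dots=y_n=0$, Hoeffding's inequality bounds the probability of an alarm by index $n$ by $ne_T$, with $e_T=2e^{-c\Lambda}$. In that case $|\Delta_nH|\le ne_T$. Statements 1 and 2 follow.

For the first part of 3, monotonicity lets us take $y_j=\frac12$ for $j\le2\Lambda$ and $y_j=0$ for $2\Lambda<j\le n$. A positive alarm occurs by index $2\Lambda$ with probability at least $1-e^{-1}-\Lambda e_T\ge\frac12$. This event is independent of the event that the first alarm after $n$ is positive, which has probability $H(\mathbf y^{(n)})$. A negative alarm occurs by index $n$ with probability at most $ne_T$. This gives the claim. The second part is proved in the same way with the signs exchanged. ∎

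Let $f$ be a trigonometric polynomial with $|f|\le2$. Start $Z$ from $y$, start $D$ from a uniform $D_0\in[0,1)$, and set
$$u(y)=\mathbb E\big[H\big(f(X_1),f(X_2),\dots\big)\big].$$
For $f=f_i(\cdot-x)$ we denote this function by $u_\theta^{x,i}$, and we put $u_\theta^{x,0}=1$.

**Lemma A.3.** *We have $u=\mu(u)+\mathcal Rw$ for a bounded $w$ with $\mu(w)=0$. Almost everywhere, and up to negligible additive errors,*
$$|w|\le C_0\Lambda^{-\alpha}|f|^\alpha,\qquad w\operatorname{sign}f\ge0,$$
$$w\ge c_0\Lambda^{-\alpha}(1-u)\ \text{ on }\{f>\tfrac12\},\qquad w\le-c_0\Lambda^{-\alpha}u\ \text{ on }\{f<-\tfrac12\}.$$
*The constants $c_0,C_0>0$ do not depend on $f$, although the negligible errors may.*

*Proof.* The number of indices with $L_j\le t$ is $n_t=\lfloor D_t\rfloor$. Condition on $(Z_s,D_s-D_0)_{s\le t}$. Then $n_t$ has mean $D_t-D_0$, and $D_t\bmod1$ is uniform. So, with $\mathbf y=(f(X_j))_{j\ge1}$, the conditional mean of $H(\mathbf y^{(n_t)})$ is $u(Z_t)$. Therefore
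$$w_t:=\frac{u-P_tu}{t}=\frac1t\,\mathbb E[\Delta_{n_t}H].$$
Lemma A.2(1), the bound $|\Delta_nH|\le1$, Jensen's inequality and (A.1) give
$$|w_t(y)|\le C\,\mathbb E\Big[\big(\Lambda^{-1}\sup_{s\le t}|f(Z_s)|+e_T\big)^\alpha\Big].$$
Thus the $w_t$ are uniformly bounded, $u$ is continuous, and $\limsup_{t\to0}|w_t|$ obeys the first bound.

The probability that $Z$ leaves a fixed neighbourhood of $y$ by time $t$ is $o(t)$. Lemma A.2(2) therefore gives the second bound in the limit $t\to0$. Lemma A.2(3) gives the last two, because $\liminf_{t\to0}t^{-1}\mathbb P(D_t-D_0\ge3\Lambda)\ge c\Lambda^{-\alpha}$. In each case the error $n_te_T$ may be truncated at $2$, so it contributes $\mathcal O(e_T^\alpha)$.

Let $w$ be a weak-$*$ limit point of $w_t$ as $t\to0$. The bounds pass to $w$ by Fatou's lemma. Finally, let $t\to0$ in $\mu(w_t)=0$ and in $\mathcal Rw_t=t^{-1}\int_0^tP_su\,ds-\mu(u)$. ∎

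For a pair $\ell$ consisting of a symmetric matrix and a vector, $\mathcal A_\ell$ denotes the corresponding constant-coefficient operator. We give such pairs the Euclidean inner product.

**Lemma A.4.** *There are $f_1,\dots,f_{i_0}$ satisfying (3.1), each exceeding $\frac12$ on some ball, with the following property. For every $\theta\in\Theta_2$ and $x$, there are polynomials $Q_i$ of degree at most $\beta+2$, with coefficients bounded by $C$, such that:*

1. *$|u_\theta^{x,i}(x+y)-Q_i(y)|\le C|y|^{\beta+2}$ on $\mathbb R^d$ and $\mathcal A_{\theta(x)}Q_i(0)=0$, both up to negligible errors.*
2. *$\max_i|\mathcal A_\ell Q_i(0)|\ge c\Lambda^{-\alpha}|\ell|$ for every $\ell$ orthogonal to $\theta(x)$.*

*Proof.* The set $\Theta_2$ is translation invariant, so we take $x=0$.

*Step 1: Taylor expansion.* Let $f$ satisfy (3.1). Let $\tilde w$ be $w$ truncated at $\pm C_0\Lambda^{-\alpha}|f|^\alpha$. Then $\|w-\tilde w\|_\infty$ and $\mu(\tilde w)$ are negligible.

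Write $\tilde w=\sum_{j\ge0}w_j$, where $w_0$ lives on $\{|y|>1/4\}$ and, for $j\ge1$, $w_j$ lives on $\{2^{-j-2}<|y|\le2^{-j-1}\}$. The function $v_j=\mathcal Rw_j$ is $\mathcal O(2^{-j(\beta+4)})$, and it solves $\mathcal A_\theta v_j=\mu(w_j)$ on $\{|y|<2^{-j-2}\}$.

By the rescaled Schauder estimate, its derivatives of order $k\le\beta+2$ at $0$ are $\mathcal O(2^{-j(\beta+4-k)})$. Its Taylor remainder is at most $C2^{-2j}|y|^{\beta+2}$ for $|y|\le2^{-j-3}$. The same remainder bound holds for larger $|y|$, by the bounds on $v_j$ and on these derivatives. Let $Q$ be $\mu(u)$ plus the sum of the Taylor polynomials. Then statement 1 holds, and
$$\mathcal A_\ell Q(0)=\int K\tilde w\,\mu,\qquad K(y)=\frac{\mathcal A_\ell G(\cdot,y)(0)}{\mu(y)},\qquad|K(y)|\le C|\ell||y|^{-d}.\tag{A.3}$$

*Step 2: $K$ is not constant if $\ell\perp\theta(0)$ and $|\ell|=1$.* Suppose it is constant. Let $v\in C^2(\mathbb T)$ satisfy $\mathcal A_\theta v=0$ near $0$. Since $v=\mu(v)-\mathcal R\mathcal A_\theta v$, we get $\mathcal A_\ell v(0)=-K\,\mu(\mathcal A_\theta v)=0$.

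Now let $P$ be a quadratic polynomial with $\mathcal A_{\theta(0)}P(0)=0$, so that $\mathcal A_\theta P(y)=\mathcal O(|y|)$. Solve $\mathcal A_\theta v_r=-\mathcal A_\theta P$ on the ball of radius $r$, with zero boundary values. By the maximum principle and the rescaled Schauder estimate, the first two derivatives of $v_r$ at $0$ are $\mathcal O(r)$.

Apply the previous observation to $P+v_r$ multiplied by a cut-off function, and let $r\to0$. This gives $\mathcal A_\ell P(0)=0$ for every such $P$. So $\ell$ is a multiple of $\theta(0)$, which is a contradiction.

*Step 3: choice of $f$.* The pairs $(\theta,\ell)$ in Step 2 form a compact set in the supremum norm. By Lemma A.1, $G$ is jointly continuous in $(\theta,x,y)$ off the diagonal. By the Schauder estimates and interpolation, $K(y)$ is jointly continuous in $(\theta,\ell,y)$ for $y\ne0$.

So for each pair there are a number $k_0$ and disjoint closed balls $O_+,O_-$, not containing $0$, such that $\pm(K-k_0)\ge c$ on $O_\pm$ throughout a neighbourhood of that pair.

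Take a continuous $f^0$ with $|f^0|\le1$ that vanishes outside $O_+\cup O_-$. Require that $\pm f^0\ge0$ on $O_\pm$, and that $f^0=\pm1$ on the concentric balls of half the radius. Let $\varpi(y)=(d^{-1}\sum_l\sin^2\pi y_l)^q$, with an integer $q\ge(\beta+4)/\alpha$. Approximating $f^0/\varpi$ uniformly, we find for any $\varepsilon<\frac12$ a trigonometric polynomial $f$ with $|f-f^0|\le\varepsilon\varpi$. It satisfies (3.1).

By Lemma A.3, the oscillation of $u$ is $\mathcal O(\Lambda^{-\alpha})$. So one of $u$ and $1-u$ exceeds $\frac14$ everywhere. Up to a negligible error, we may replace $K$ by $K-k_0$ in (A.3). By Lemma A.3, one of the two smaller balls then contributes at least $c\Lambda^{-\alpha}$. Negative contributions that are not negligible arise only where $|f|\le\varepsilon\varpi$, and they total at most $C\varepsilon^\alpha\Lambda^{-\alpha}$.

These constants do not depend on $\varepsilon$. For small $\varepsilon$ we thus obtain $\mathcal A_\ell Q(0)\ge c\Lambda^{-\alpha}$ on the neighbourhood. A finite subcover gives the $f_i$. ∎

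### A.3 Stability

We now define the ideal values of the statistics. Let
$$\mathcal I_\theta(x,\gamma,i)=\int_{\mathbb R^d}\partial^\gamma g_1(z)\,(u_\theta^{x,i}\mu_\theta)(x+hz)\,dz.$$
Write $\Delta L_k=L_k-L_{k-1}$ and $\Upsilon_\theta(t)=\bar{\mathbb E}_\theta[\phi(Z_t-Z_0)]$. For any $n\ge2\tau$, put
$$\Psi(\theta)=\bar{\mathbb E}\sum_{k\in\mathcal K_n}\Upsilon_\theta(\Delta L_k)\mathbf 1\{\Delta L_k\le\tau\}.$$
Only $J_n$ of these gaps are nonzero. All but the first are at most one, and the first exceeds $t+1$ only if $D_n-D_{n-t}\le1$. Hence
$$\bar{\mathbb E}\sum_{k\in\mathcal K_n}e^{p\Delta L_k}\mathbf 1\{\Delta L_k>0\}\le C_p\quad\text{for every }p.\tag{A.4}$$
Let $\mathcal I_\theta$ be the vector indexed like $\widehat M$, with entries $\mathcal I_\theta(x,\gamma,i)$ for (3.2) and $h^2\Psi(\theta)$ for (3.3). Its entries are bounded by $C$.

**Lemma A.5.** *For $\theta,\theta'\in\Theta_\iota$, let $\eta=|\mathcal I_\theta-\mathcal I_{\theta'}|_\infty+h^{\beta+\iota}$. Then $\|\theta-\theta'\|\le C\Lambda^2h^{-\iota}\eta$.*

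*Proof.* It suffices to prove the pointwise bounds below at grid points $x$, because the functions concerned are Lipschitz and $1/T\le\eta$.

The functions $\partial^\gamma g_1/g_1$ span the polynomials of degree at most $2\beta+4$. For any such polynomial $P$ with bounded coefficients, and for each $i$,
$$\Big|\int g_1(z)P(z)\,(u\mu-u'\mu')(x+hz)\,dz\Big|\le C\eta.\tag{A.5}$$
Take $i=0$, and let $P$ be the normalized Taylor polynomial of $z\mapsto(\mu-\mu')(x+hz)$. Equivalence of norms on polynomials gives
$$|\mu-\mu'|(x)+h|\nabla(\mu-\mu')|(x)\le C(\eta+h^{\beta+2-\iota}).\tag{A.6}$$
This proves the case $\iota=1$, where $a=\nabla\mu/(2\mu)$. Now let $\iota=2$ and put $\eta_1=\Lambda h^{-2}\eta$.

*Step 1: $\theta'$ is nearly proportional to $\theta$ at each point.* Let $P$ have degree at most $\beta+2$ and bounded coefficients. Apply (A.5) with index $i$ and polynomial $P$, then with index $0$ and polynomial $P(z)Q_i'(hz)$, and subtract. By Lemma A.4(1),
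$$\Big|\int g_1(z)P(z)\,(Q_i-Q_i')(hz)\,\mu(x+hz)\,dz\Big|\le C\eta.$$
Take $P$ proportional to $(Q_i-Q_i')(h\,\cdot)$ and use $\mu\ge c$. It follows that the first two derivatives of $Q_i-Q_i'$ at $0$ are $\mathcal O(h^{-2}\eta)$.

Let $\ell$ be the component of $\theta'(x)$ orthogonal to $\theta(x)$. By Lemma A.4(1), $\mathcal A_\ell Q_i(0)=\mathcal A_{\theta'(x)}(Q_i-Q_i')(0)$ up to a negligible error. By Lemma A.4(2), $|\ell|\le C\eta_1$. With $\rho=\operatorname{tr}\Sigma'/\operatorname{tr}\Sigma$, we obtain
$$\|\theta'-\rho\theta\|\le C\eta_1.$$

*Step 2: $\rho$ is nearly constant.* The parameter $\rho\theta$ satisfies (A2) with a larger $R$. Its invariant density is $\bar\rho\mu/\rho$, where $\bar\rho=1/\mu(1/\rho)$. Lemma A.1 gives $\|\mu'-\bar\rho\mu/\rho\|_\infty\le C\eta_1\log T$. Together with (A.6), this yields
$$\|\theta'-\bar\rho\theta\|\le C\eta_1\log T.$$

*Step 3: $\bar\rho$ is nearly one.* Telescoping Lemma A.1 over steps of length at most one shows that, for two parameters at distance $\delta$, the values of $\Upsilon(t)$ differ by at most $C\delta^*e^{Ct}$. By (A.4),
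$$|\Psi(\theta')-\Psi(\bar\rho\theta)|\le C\eta_1\Lambda.$$
Next, $\Upsilon_{\bar\rho\theta}(t)=\Upsilon_\theta(\bar\rho t)$, and Dynkin's formula gives $\frac{d}{dt}\Upsilon_\theta\ge1$. Therefore
$$|\Psi(\bar\rho\theta)-\Psi(\theta)|\ge|\bar\rho-1|\;\bar{\mathbb E}\sum_{k\in\mathcal K_n}\Delta L_k\mathbf 1\{\Delta L_k\le1\}\ge c|\bar\rho-1|.$$
Since $|\Psi(\theta)-\Psi(\theta')|\le h^{-2}\eta$, we conclude that $|\bar\rho-1|\le C\Lambda\eta_1$. ∎

### A.4 Bias and Concentration

Call an interval $I$ *quiet* if the average of $\nu\epsilon_j$ over each interval $I'\subset I$ has norm at most $\sqrt{\Lambda/|I'|}$. A quiet interval inside one trap is flat. If $I$ is quiet and flat, and a trap with time $s$ occupies $j$ of its indices, then
$$|Z_s-\bar Y_I|\le3\sqrt{\Lambda/j}.\tag{A.7}$$

Let $E_{k,l}$ be the indicator that $k\ge l$, that $I_{k,l}$ is quiet and flat, and that $0<L_k-L_{k-l+1}\le\tau$. These are the windows that are wrongly accepted. We *localize* the summands of (3.2), (3.3) and $\sum_kS_k$ by three changes:

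- Replace $\mathbf 1\{I_{k,l}\text{ is flat}\}$ by $\mathbf 1\{A_k\ge l\}+E_{k,l}$.
- In $F_k^{x,i}$, replace the deadline $j\le T$ for the alarm by $L_j\le L_k+\tau$. Call the result $F_k^{\rm loc}$.
- Multiply $\phi_T$ by $\mathbf 1\{\Delta L_k\le\tau\}$.

For any one of these sums, let $\Xi_n$ be the total of the localized summands over $k\in\mathcal K_n$, where $n\ge2\tau$. It is a fixed function of three things: the value of $(Z\bmod\mathbb Z^d,D\bmod1)$ at time $n-\tau$, the increments of $(Z,D)$ on $[n-\tau,n+\tau+1]$, and the variables $(\epsilon_j,U_j,V_j)$ with $L_j$ in that interval. So $(\Xi_n)$ is stationary under $\bar{\mathbb P}_\theta$. Only indices with $A_k<2m$ contribute, whence
$$|\Xi_n|\le Cmh^{-d}J_n.\tag{A.8}$$

**Lemma A.6.** *Outside an event of negligible probability, $L_T\le T$ implies that each original sum differs from $\sum_{n=2\tau}^{\lfloor L_T\rfloor}\Xi_n$ by at most $\Lambda^Cmh^{-d}$.*

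*Proof.* Fix $r_0\le1/16$ such that each $f_i$ exceeds $\frac12$ on a ball of radius $r_0$. Outside a negligible event, the following hold.

(a) The interval $\{1,\dots,T\}$ is quiet, and $J_n\le\Lambda$ for all $n\le T$.

(b) For every $t\le T$ and every ball of radius $r_0$ in $\mathbb T$, some trap of length at least $2\Lambda^2$ has its time in $(t,t+\tau)$ and its location in that ball.

(c) Every run of $2\Lambda^2$ indices in $\{1,\dots,T\}$ on which $f_i(X_j-x)>\frac12$ raises a positive alarm in its second half.

Properties (a) and (c) follow from exponential tail bounds and a union bound. For (b), it suffices to treat finitely many smaller balls. By (A1) and $\bar p_1\ge c$, each time interval of length two produces the required trap with conditional probability at least $c\Lambda^{-2}$. So the chance of failure over a time $\tau$ is at most $e^{-c\Lambda}$.

By (b), a window with $L_k-L_{k-l+1}>\tau$ contains two traps of length at least $2\Lambda^2$ whose locations are at least $1/4$ apart. By (A.7) it is not flat. By (b) and (c), some alarm after $k$ has $L_j\le L_k+\tau$, provided that $L_k+\tau<L_T$. Property (b) also gives $\Delta L_k\le\tau$.

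Thus localization changes no summand with $k\ge2m$ and $L_k+\tau<L_T$. The remaining indices give at most $C\tau\Lambda m$ nonzero summands, each of size $\mathcal O(h^{-d})$. ∎

In the next lemma, $\mathcal I_\theta$ stands for the entry belonging to the sum under consideration. For $\sum_kS_k$ it stands for $1$.

**Lemma A.7.** *We have $c_m^{-1}\bar{\mathbb E}_\theta[\Xi_n]=\mathcal I_\theta+\mathcal B_\theta+\mathcal O(h^{\beta+2})$, where*
$$|\mathcal B_\theta|\le C\Lambda^{-8}h^\iota,\qquad|\mathcal B_\theta-\mathcal B_{\theta'}|\le C\Lambda^{-3}h^\iota\big(\|\theta-\theta'\|+T^{-1}\big).$$
*Moreover, $\bar{\mathbb E}_\theta|\Xi_n|\le Cm^{1-\alpha}$.*

*Proof.* Write $(\psi,\tilde\psi)=(\psi_\gamma,\tilde\psi_\gamma)$ for (3.2), and $\psi=\tilde\psi=1$ for the other two sums. Let $\Gamma_1$ be the part of $\Xi_n$ that carries a factor $E_{k,l}$. By (A.1), the mean number of $k\in\mathcal K_n$ with $A_k<2m$ is at most $Cm^{1-\alpha}$. Since $\|\psi\|_{L^1(\mathbb T)}\le C$ and $\mu\le C$, we have $\bar{\mathbb E}_\theta|\Xi_n-\Gamma_1|\le Cm^{1-\alpha}$.

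*Step 1: the mean of $\Xi_n-\Gamma_1$.* Consider (3.3) first. Given $D$, the $p$-th moment of $\check\phi(Y_k-Y_{k-1})$ is at most $C_pe^{C_p\Delta L_k}$. By (A.4), the truncation in $\phi_T$ has a negligible effect. Without it, terms with $\Delta L_k=0$ have mean zero, and all other terms have $A_k=1<m$. The mean is therefore $c_mh^2\Psi(\theta)$, up to a negligible error. In this case put $\Gamma_2=0$.

For the other sums,
$$\Xi_n-\Gamma_1=\sum_{k\in\mathcal K_n}\mathbf 1\{m\le A_k<2m\}\,\psi(\bar Y_k-x)F_k^{\rm loc}.$$
By the argument for (b) and (c) above, removing the deadline from $F_k^{\rm loc}$ has a negligible effect on the mean. Given $(Z,D)$, the response is independent of $\bar Y_k$. So a term in the trap with time $s$ has conditional mean
$$\tilde\psi(Z_s-x)\,H\big((f_i(X_j-x))_{j>k}\big).$$
When there is no response, read $H=1$.

Let $k(s)$ be the last index of the trap, and let $H_s$ be the value of $H$ for $k=k(s)$. By Lemma A.2(1), replacing $H$ by $H_s$ costs at most $\min\{1,C\Delta D_s(|f_i(Z_s-x)|+e_T)\}$. Each trap has at most $m$ terms. By (A.1) and (3.1), the total cost in expectation is at most
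$$Cm\int_{\mathbb T}|\tilde\psi|\,(|f_i|+e_T)^\alpha\le Cmh^{\beta+4}\le Cc_mh^{\beta+2}.$$

The exact number of terms in the trap is $W(N_s+1)$, where $W(r)=\min\{(r-m)_+,m\}$. Define
$$\Gamma_2=\sum_{s\in[n,n+1)}\big(W(N_s+1)-W(\Delta D_s)\big)\,\tilde\psi(Z_s-x)F_{k(s)}^{\rm loc}.$$
The phase $D_s\bmod1$ is uniform and independent of $Z$ and of the jumps. Hence the Mecke formula for the Poisson process of jumps gives
$$\bar{\mathbb E}_\theta\sum_{s\in[n,n+1)}W(\Delta D_s)\tilde\psi(Z_s-x)H_s=\int W\,d\Pi\int_{\mathbb T}\tilde\psi(y-x)\,u_\theta^{x,i}(y)\mu(y)\,dy=c_m\mathcal I_\theta.$$
With $\Gamma=\Gamma_1+\Gamma_2$, we have shown in all cases that
$$\bar{\mathbb E}_\theta[\Xi_n]=c_m\mathcal I_\theta+\bar{\mathbb E}_\theta[\Gamma]+\mathcal O(c_mh^{\beta+2}).$$

*Step 2: a pathwise bound.* Let $\mathsf D$ be the event that $J_j\le\Lambda$ for $|j-n|\le\tau$. It depends on $D$ alone, and its complement makes a negligible contribution. We set $\mathcal B_\theta=c_m^{-1}\bar{\mathbb E}_\theta[\Gamma\mathbf 1_{\mathsf D}]$. On $\mathsf D$, at most $J=3\Lambda^4$ traps are involved.

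Suppose $E_{k,l}=1$. Let $s$ and $s'$ be the times of the traps that occupy the most and the second most indices of $I_{k,l}$. The first occupies at least $m/J$ indices. By (A.7) and flatness, $|Z_s-\bar Y_k|\le h$. By (A.7) again, the second occupies at most
$$j^*=\min\{N_{s'},\ 2m,\ 36\Lambda|Z_s-Z_{s'}|^{-2}\}$$
indices, with distance measured on $\mathbb T$.

The window therefore meets the first trap and extends beyond it by between $1$ and $Jj^*$ indices. For given $(s,s',l)$ there are at most $2Jj^*$ such windows. Let $\psi^*(z)=\sup_{|y-z|\le h}|\psi(y)|$, which has bounded integral over $\mathbb T$. Then, on $\mathsf D$,
$$|\Gamma|\le CJ\sum_{s\ne s'}\mathbf 1\Big\{\Delta D_s\ge\frac m{2J}\Big\}\psi^*(Z_s-x)\,j^*+2\sum_s\mathbf 1\{\Delta D_s>m-2\}|\tilde\psi(Z_s-x)|,\tag{A.9}$$
where the sums run over trap times in $[n-\tau,n+1)$.

*Step 3: the size of the bias.* Call a conditional law of the trap locations given $D$ *regular* if, on $\mathbb T$, each $Z_s$ has density at most $C$ and each pair $(Z_s,Z_{s'})$ has density at most $C\bar g_{C|s-s'|}(z-z')$. The law under $\bar{\mathbb P}_\theta$ is regular. Integrating (A.9) against these upper bounds gives a function $\mathsf b(D)$. On $\mathsf D$, it dominates the conditional mean of $|\Gamma_1|+|\Gamma_2|$ under every regular law.

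To bound $\bar{\mathbb E}[\mathsf b]$, first average over $D_0$. By Jensen's inequality, this replaces $N_{s'}$ by $\Delta D_{s'}$. The Mecke formula and (A.1) then give
$$\bar{\mathbb E}[\mathsf b]\le C\tau m^{-\alpha}+CJ^2m^{-\alpha}\iint_{[0,\tau+1]^2}\int_{\mathbb T}\bar g_{C|s-s'|}(z)\min\{m,\Lambda|z|^{-2}\}^{1-\alpha}\,dz\,ds\,ds'.$$
For $0<r<d$ we have $\int_{\mathbb T}\bar g_{Ct}(z)|z|^{-r}dz\le C\min\{t,1\}^{-r/2}$.

If $\iota=2$, then $d\ge2$ and we may take $r=2-2\alpha$. This gives $\bar{\mathbb E}[\mathsf b]\le C\Lambda^{15}m^{-\alpha}$. If $\iota=1$, bound the minimum by the geometric mean and take $r=1-\alpha$. This gives $\bar{\mathbb E}[\mathsf b]\le C\Lambda^{15}m^{-\alpha+(1-\alpha)/2}$. In both cases
$$\bar{\mathbb E}[\mathsf b]\le Cc_m\Lambda^{-8}h^\iota.\tag{A.10}$$
This proves the bounds on $|\mathcal B_\theta|$ and on $\bar{\mathbb E}_\theta|\Xi_n|$.

*Step 4: dependence on $\theta$.* Fix $D\in\mathsf D$. List the trap times and the integer times in $[n-\tau,n+\tau+1]$. There are at most $C\Lambda^4$ of them, with gaps $t_j\le1$. The variable $\Gamma$ depends on $Z$ only through its values at these times. With the first value reduced modulo $\mathbb Z^d$, these values have density $\mu(z_0)\prod_jp_{t_j}(z_{j-1},z_j)$.

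Replace the factors by their primed versions one at a time. By Lemma A.1, each difference is at most $C\delta^*$ times a hybrid probability density. The hybrid uses $\theta$ before the replaced factor, a Gaussian kernel $g_{Ct_j}$ at that factor, and $\theta'$ after it. For the initial factor, the hybrid is the law under $\theta'$.

By the Chapman–Kolmogorov equation, any transition of a hybrid is a composition of at most three kernels, each dominated by a periodized Gaussian. So every hybrid is regular, with constants that do not depend on the number of factors. It follows that
$$\big|\bar{\mathbb E}_\theta[\Gamma\mid D]-\bar{\mathbb E}_{\theta'}[\Gamma\mid D]\big|\le C\Lambda^4\delta^*\,\mathsf b(D).$$
Now use (A.10) and $\delta^*\le C\Lambda(\|\theta-\theta'\|+T^{-1})$. ∎

### A.5 Proof of Theorem 4.1

Split the indices $2\tau\le n\le T$ into residue classes modulo $4\tau$. Within a class, the intervals $[n-\tau,n+\tau+1]$ are at distance at least $\tau$ from each other and from $0$. By exponential ergodicity, the corresponding $\Xi_n$ are within negligible total variation distance of i.i.d. copies under $\bar{\mathbb P}_\theta$.

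By (A.8), truncating them at $C\Lambda mh^{-d}$ has a negligible effect. By Lemma A.7, the truncated variables have variance at most $C\Lambda m^{2-\alpha}h^{-d}$. Apply Bernstein's inequality, with a union bound over the classes, over $n'\le T$, and over the $\mathcal O(T^d)$ sums. Outside a negligible event,
$$\Big|\sum_{n=2\tau}^{n'}\big(\Xi_n-\bar{\mathbb E}_\theta[\Xi_n]\big)\Big|\le\Lambda^C\Big(\sqrt{n'm^{2-\alpha}h^{-d}}+mh^{-d}\Big)\quad\text{for all }n'\le T.$$

By (A.1), $T^\alpha/\Lambda\le L_T\le T$ with probability tending to one. Take $n'=\lfloor L_T\rfloor$, apply Lemma A.6, and divide by $(n'-2\tau+1)c_m$. By (2.1),
$$m^\alpha h^{-d}T^{-\alpha}\le\Lambda^Ch^{2\beta+2\iota}.$$
Let $\mathcal M_\theta$ be the vector of the means $\bar{\mathbb E}_\theta[\Xi_n]$ for the numerators, divided by the corresponding mean for the denominator. By Lemma A.7 the latter is $c_m(1+o(1))$. Hence
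$$|\widehat M-\mathcal M_\theta|_\infty\le\Lambda^Ch^{\beta+\iota}\tag{A.11}$$
with probability tending to one, uniformly in $\theta$.

In particular, $\mathrm{med}(\theta)$ satisfies the same bound for every $\theta\in\Theta_\iota$. On the event (A.11), the definition of $\widehat\theta$ therefore gives $|\mathcal M_{\widehat\theta}-\mathcal M_\theta|_\infty\le5\Lambda^Ch^{\beta+\iota}$. Applying Lemma A.7 to the numerators and the denominator, we get
$$|\mathcal I_{\widehat\theta}-\mathcal I_\theta|_\infty\le C\Lambda^Ch^{\beta+\iota}+C\Lambda^{-3}h^\iota\|\widehat\theta-\theta\|.$$
Lemma A.5 now yields
$$\|\widehat\theta-\theta\|\le C\Lambda^{C+2}h^\beta+C\Lambda^{-1}\|\widehat\theta-\theta\|.$$
For large $T$ the last term is absorbed into the left side, which completes the proof. ∎

## Appendix B: Proof of Theorem 4.2

### B.1 Reduction to One Block

Fix a nonzero $\varphi\in C_c^\infty((-\frac14,\frac14)^d)$. If $\iota=1$, let $A=\nabla\Delta\varphi$. If $\iota=2$, let $A=(-\partial_2\Delta\varphi,\partial_1\Delta\varphi,0,\dots,0)$. We compare the zero drift with the periodization $a$ of $\varepsilon h^\beta A(\cdot/h)$. For small fixed $\varepsilon$ we have $(I_d,a)\in\Theta_\iota$ and $\|a\|\ge c\varepsilon h^\beta$.

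For $\omega\in2\pi\mathbb Z^d$, the Fourier coefficient $\hat a(\omega)$ is a complex multiple of a real vector. This vector is parallel to $\omega$ if $\iota=1$ and orthogonal to $\omega$ if $\iota=2$. Also $\hat a(0)=0$. Parseval's identity for $r\in\{0,3\}$, followed by Hölder's inequality, gives
$$\sum_{\omega\ne0}|\hat a(\omega)|^2|\omega|^{-2r}\le C\varepsilon^2h^{2\beta+d+2r},\qquad0\le r\le3.\tag{B.1}$$

Let $b=h^{-2\alpha}$. By (A.1), there is an integer $n\le CT^\alpha/b$ with $\mathbb P(L_T>nb)\le\frac14$. Reveal $D$, the states $Z_0,Z_b,\dots,Z_{nb}$, and every $Y_k$ with $L_k\le nb$. On $\{L_T\le nb\}$, these contain the original data.

Consider one block, shifted to $[0,b]$, and fix $D$. Under zero drift, $Z=x+B$ on this block. Let $\mathcal G$ be generated by $B_b$ and the variables $B_{t_k}+\nu\epsilon_k$, where the $t_k$ are the observation times in the block, with multiplicity. Put
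$$M_t=\int_0^ta(x+B_s)\cdot dB_s,\qquad\mathcal E_t=\exp\big(M_t-\tfrac12\langle M\rangle_t\big).$$
Given $x$, the $\chi^2$ divergence for the block is $\mathbb E[(\mathbb E[\mathcal E_b\mid\mathcal G]-1)^2]$. We will prove that, after averaging over $D$,
$$\int_{\mathbb T}\mathbb E\big[(\mathbb E[\mathcal E_b\mid\mathcal G]-1)^2\big]\,dx\le C\varepsilon^2h^{2\beta+d+2\iota}.\tag{B.2}$$

Under the drift $a$, the starting point of each block has density at most $C$ on $\mathbb T$. By the chain rule, (B.2) and (2.1), the Kullback–Leibler divergence for the revealed data is at most
$$C\varepsilon^2T^\alpha h^{2\alpha+2\beta+d+2\iota}=C\varepsilon^2.$$
For small $\varepsilon$, Pinsker's inequality bounds the total variation distance between the two laws of $(D,Y_1,\dots,Y_T)$ by $\frac12$. The theorem then follows from the two-point bound [19, Theorem 2.2].

To prove (B.2), we split $\mathcal E_b-1$ into $M_b$ and a remainder.

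### B.2 The Remainder

Here expectations include the average over $x$. The support of $a$ has volume $\mathcal O(h^d)$, and $\iota\le\min\{d,2\}$. Hence
$$\varkappa:=\sup_x\mathbb E_x\langle M\rangle_b\le Ch^{2\beta}\int_0^b\min\big\{1,\ h^\iota\min\{t,1\}^{-\iota/2}\big\}\,dt\le Ch^{2\beta+\iota}b.$$
Let $S^*_t=\sup_{s\le t}(\mathcal E_s-1)^2$. Itô's isometry, the Markov property and Doob's inequality give
$$\mathbb E(\mathcal E_b-1-M_b)^2\le\mathbb E\int_0^bS_t^*\,d\langle M\rangle_t=\mathbb E\int_0^b\big(\langle M\rangle_b-\langle M\rangle_t\big)\,dS_t^*\le4\varkappa\,\mathbb E\int_0^b\mathcal E_t^2\,d\langle M\rangle_t.$$
The variable $\mathcal E_t^2e^{-\langle M\rangle_t}$ is the Girsanov density for the drift $2a$, and $\langle M\rangle_b\le1$. Under that drift, with a uniform start, $Z_t$ has density at most $C$ on $\mathbb T$. The right side is therefore at most
$$C\varkappa b\|a\|_{L^2}^2\le C\varepsilon^2h^{2\beta+d+\iota}\,h^{2\beta-4\alpha}.$$
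Since $2\beta-4\alpha\ge2\ge\iota$, this is within the bound (B.2).

### B.3 The Linear Term

Let $\bar B_t=\mathbb E[B_t\mid\mathcal G]$, which is piecewise linear in $t$. For a single coordinate, put $v_t=\operatorname{Var}(B_t\mid\mathcal G)$ and $q_t=\operatorname{Var}(\frac d{dt}\bar B_t)$. Both are functions of $D$.

**Lemma B.1.** *For $\omega\in2\pi\mathbb Z^d\setminus\{0\}$, let $\mathcal J_\omega=\int_0^b(1+q_t)e^{-|\omega|^2v_t/2}\,dt$. Then $\mathbb E[\mathcal J_\omega]\le C|\omega|^{-2}(1+b|\omega|^{-2\alpha})$.*

*Proof.* Work with one coordinate, and let $t\in(0,b)$ not be an observation time. For $r_+\in(0,b-t]$ and $r_-\in(0,t]$, define
$$\zeta^+=\frac{B_{t+r_+}-B_t}{r_+}+\frac1\nu\sum_{t_k>t}\Big(1-\frac{t_k-t}{r_+}\Big)_+\epsilon_k,\qquad\zeta^-=\frac{B_t-B_{t-r_-}}{r_-}-\frac1\nu\sum_{t_k<t}\Big(1-\frac{t-t_k}{r_-}\Big)_+\epsilon_k.$$
Each has covariance $0$ with the observations before $t$, and covariance $1$ with those after $t$ and with $B_b$. So $\mathbb E[\zeta^\pm\mid\mathcal G]$ does not depend on the sign or on $r_\pm$. Taking $r_+$ small shows that it equals $\frac d{dt}\bar B_t$.

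Moreover, $\zeta^-$ and $\zeta^+$ are independent. Their difference $\zeta^--\zeta^+$ is independent of $\mathcal G$ and has covariance $1$ with $B_t$. By Jensen's inequality and the Cauchy–Schwarz inequality,
$$q_t\le\min\{\kappa_t^-,\kappa_t^+\},\qquad v_t\ge\frac1{\kappa_t^-+\kappa_t^+},\qquad\text{where }\ \kappa_t^\pm=\inf_{r_\pm}\Big\{\frac1{r_\pm}+\frac{|D_{t\pm r_\pm}-D_t|+1}{\nu^2}\Big\}.$$
The variables $\kappa_t^-$ and $\kappa_t^+$ are independent.

Take $r_-=2/z$ and use (A.1). This gives $\mathbb P(\kappa_t^->z)\le Cz^{-1-\alpha}$ for $z\ge C(1+1/t)$. Hence
$$\mathbb E[\kappa_t^-]\le C(1+1/t),\qquad\mathbb E\big[e^{-|\omega|^2/(4\kappa_t^-)}\big]\le C|\omega|^{-2-2\alpha}+e^{-c|\omega|^2t}.$$
The same bounds hold for $\kappa_t^+$, with $b-t$ in place of $t$.

By symmetry it suffices to consider $t\le b/2$. For $t\le|\omega|^{-2}$, the integrand of $\mathcal J_\omega$ has mean at most $1+\mathbb E[\kappa_t^+]\le C$. For larger $t$, the integrand is at most
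$$(1+\kappa_t^+)e^{-|\omega|^2/(4\kappa_t^-)}+(1+\kappa_t^-)e^{-|\omega|^2/(4\kappa_t^+)}.$$
By independence, this has mean at most $Ce^{-c|\omega|^2t}+C(1+1/t)|\omega|^{-2-2\alpha}$. Integrating in $t$ proves the lemma. ∎

Write $M_b=\sum_\omega e^{\mathrm i\omega\cdot x}M^\omega$, where $M^\omega=\int_0^be^{\mathrm i\omega\cdot B_t}\,\hat a(\omega)\cdot dB_t$. By Parseval's identity,
$$\int_{\mathbb T}\mathbb E\big|\mathbb E[M_b\mid\mathcal G]\big|^2dx=\sum_\omega\mathbb E\big|\mathbb E[M^\omega\mid\mathcal G]\big|^2.$$
Fix $D$ and $\omega$, and put
$$e_t=\mathbb E[e^{\mathrm i\omega\cdot B_t}\mid\mathcal G]=e^{\mathrm i\omega\cdot\bar B_t-|\omega|^2v_t/2}.$$
In each coordinate, $|t-s|\le\operatorname{Var}(\bar B_t-\bar B_s)+2v_t+2v_s$. Therefore
$$0\le\mathbb E[e_t\overline{e_s}]\le e^{-|\omega|^2(v_t+v_s)/4}\,e^{-|\omega|^2|t-s|/8}.\tag{B.3}$$
The last factor defines an integral operator on $L^2(0,b)$ of norm at most $16|\omega|^{-2}$.

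If $\iota=1$, Itô's formula shows that, up to a factor of modulus one,
$$M^\omega=\frac{|\hat a(\omega)|}{|\omega|}\Big(e^{\mathrm i\omega\cdot B_b}-1+\frac{|\omega|^2}2\int_0^be^{\mathrm i\omega\cdot B_t}\,dt\Big).$$
By (B.3), $\mathbb E|\mathbb E[M^\omega\mid\mathcal G]|^2\le C|\hat a(\omega)|^2(|\omega|^{-2}+\mathcal J_\omega)$.

If $\iota=2$, the components of $(B,\epsilon)$ along $\omega$ and along $\hat a(\omega)$ are independent. Hence
$$\mathbb E[M^\omega\mid\mathcal G]=\int_0^be_t\,\hat a(\omega)\cdot\tfrac d{dt}\bar B_t\,dt,$$
and the two factors in the integrand are independent processes. The second has covariance at most $|\hat a(\omega)|^2\sqrt{q_sq_t}$ in modulus. By (B.3), $\mathbb E|\mathbb E[M^\omega\mid\mathcal G]|^2\le C|\hat a(\omega)|^2|\omega|^{-2}\mathcal J_\omega$.

In both cases, average over $D$ and apply Lemma B.1 and (B.1). The linear term contributes at most
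$$C\sum_{\omega\ne0}|\hat a(\omega)|^2|\omega|^{-2\iota}\big(1+b|\omega|^{-2\alpha}\big)\le C\varepsilon^2h^{2\beta+d+2\iota}.$$
Together with Section B.2, this proves (B.2) and hence Theorem 4.2. ∎

## References

[1] Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, 22, 607–694.

[2] Bal, G. & Uhlmann, G. (2013). Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.*, 66, 1629–1652.

[3] Biočić, I., Jin, S. & Kobayashi, K. (2026). Sharp estimates for incremental moments of inverse subordinators and approximation errors for time-changed stochastic differential equations. arXiv:2611.33075.

[4] Carroll, R. J. & Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83, 1184–1186.

[5] Chorowski, J. & Trabs, M. (2016). Spectral estimation for diffusions with random sampling times. *Stochastic Process. Appl.*, 126. arXiv:1503.00466.

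[6] Delaigle, A., Fan, J. & Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.*, 104, 348–359.

[7] Delaigle, A. & Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14, 562–579.

[8] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257–1272.

[9] Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

[10] Gilbarg, D. & Trudinger, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

[11] Gobet, E., Hoffmann, M. & Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*, 32, 2223–2253.

[12] Gouriéroux, C., Monfort, A. & Renault, E. (1993). Indirect inference. *J. Appl. Econometrics*, 8, S85–S118.

[13] Kobayashi, K. (2011). Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations. *J. Theoret. Probab.*, 24, 789–820.

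[14] Magdziarz, M. (2009). Black–Scholes formula in subdiffusive regime. *J. Stat. Phys.*, 136, 553–564.

[15] Maillet, R. & Szymanski, G. (2024). Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181.

[16] Metzler, R. & Klafter, J. (2000). The random walk's guide to anomalous diffusion: a fractional dynamics approach. *Phys. Rep.*, 339, 1–77.

[17] Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.*, 52. arXiv:2210.13008.

[18] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[20] Zhao, K. & Jasra, A. (2026). Parameter estimation for partially observed time-changed SDEs. arXiv:2605.09880.
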